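# A Short Proof That Mixup Improves Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier's confidence scores are useful only if they match how often it is right. Mixup often improves this match, and Zhang, Deng, Kawaguchi and Zou proved that it lowers the expected calibration error of Fisher's rule in a high-dimensional Gaussian model. We give a short, self-contained proof of their theorem that needs no perturbation estimates. In this model Mixup is exactly label smoothing, so the Mixup estimator is exactly Gaussian given the labels. One application of the law of large numbers then gives the limiting calibration errors of both classifiers, and the theorem reduces to comparing two numbers. The proof covers every positive limiting ratio of dimension to sample size and gives explicit Mixup parameters. The same computation handles low dimensions and the maximum calibration error.

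## 1 Introduction

Decisions based on a classifier often depend on its reported confidence as well as its prediction. Accurate neural networks can nevertheless be badly overconfident (Guo et al., 2017). Mixup (Zhang et al., 2018), which trains on random interpolations of examples, reduces this overconfidence in experiments (Thulasidasan et al., 2019). The main theorem of Zhang et al. (2022, Theorem 3.1) explains the effect for a mixture of two Gaussians. When dimension and sample size are comparable, suitable Mixup parameters reduce the Expected Calibration Error (ECE) with high probability.

Their proof is perturbative. It treats the Mixup estimator as a multiple of the ordinary estimator plus a random remainder. It bounds that remainder and carries the bound through the calibration curve, the test logit and the ECE integral. It then needs a lower bound on the gain from shrinkage that exceeds the accumulated error.

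Our **first contribution** is a proof with no remainder, which therefore needs none of these estimates. We place both estimators in one family, indexed by an amount $t$ of label smoothing, whose members have explicit conditionally Gaussian laws. The ECE is a fixed continuous function of two scalars, and for each $t$ both scalars converge to constants. We never compare the two random estimators with each other.

Our **second contribution** is the extra information this route gives. It identifies both limiting errors, and it gives explicit parameters that work uniformly over bounded signals, including the zero signal. The failure of Mixup in low dimensions and the result for the Maximum Calibration Error (MCE) then take a few lines each.

**Outline of the paper.** Section 2 fixes notation. Section 3 states the results for ECE and explains the mechanism. Section 4 treats MCE, and Section 5 concludes. The Appendix contains all proofs, and the main theorem needs only Section A.1.

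### 1.1 Related Work

The closest work is Zhang et al. (2022), whose proof is the only earlier one we know. The theorem and its explanation by shrinkage are theirs. We also keep three elementary ingredients of their argument: expanding the Mixup double sum, applying Bayes' rule to a Gaussian score, and using monotonicity of the sigmoid. Each is derived below, and no result of theirs is assumed.

The link between Mixup and label smoothing is also known. Thulasidasan et al. (2019) study it empirically. Carratino et al. (2022) rewrite Mixup as training on randomly perturbed data whose inputs and labels are pulled toward their means. Hanselle et al. (2026) give exact identities for Mixup under the squared loss. For Fisher's rule the link is especially simple, because only the labels need to change.

Shrinkage as a remedy for overfitted predictions goes back at least to Copas (1983). Describing the calibration of a linear classifier by its norm and alignment, and then taking limits, is the method used for logistic-type models by Bai et al. (2021) and Clarté et al. (2022); see also Li and Sur (2025). We apply that method to Mixup, where the exact Gaussian law makes the limits elementary.

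## 2 Preliminaries

We collect the notation and the definitions of Mixup and calibration error.

### 2.1 Notations

The training pairs $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $1\le i\le n$, are i.i.d., with sample means $\bar x$ and $\bar y$. A test pair $(x,y)$ is an independent draw from the same law. We write $\|\cdot\|$ for the Euclidean norm, $G$ for a standard normal variable, and
$$s(u)=\frac{1}{1+e^{-2u}}.$$
Limits of random variables are in probability over the training set.

### 2.2 Mixup

For $\lambda\sim\mathrm{Beta}(\alpha,\beta)$ with $\alpha,\beta>0$, Mixup forms the $n^2$ pairs
$$\tilde x_{ij}=\lambda x_i+(1-\lambda)x_j,\qquad \tilde y_{ij}=\lambda y_i+(1-\lambda)y_j .$$
The parameters will matter only through
$$t_{\alpha,\beta}=2\,\mathbb E[\lambda(1-\lambda)]=\frac{2\alpha\beta}{(\alpha+\beta)(\alpha+\beta+1)}\in\Big(0,\frac12\Big).$$

### 2.3 Calibration for classification

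A classifier assigns a probability to each label. Let $\hat p$ be the larger probability and $\hat y$ the label that receives it.

**Expected Calibration Error (ECE).** We use the population form of the measure of Naeini et al. (2015):
$$\mathrm{ECE}=\mathbb E\,\big|\mathbb P(\hat y=y\mid\hat p)-\hat p\big| .$$

**Maximum Calibration Error (MCE).** Its worst-case counterpart is
$$\mathrm{MCE}=\sup_v\big|\mathbb P(\hat y=y\mid \hat p=v)-v\big| .$$
Here $v$ ranges over the values of $\hat p$, and we use the continuous version of the conditional probability. Both errors are computed with the trained classifier held fixed.

## 3 Calibration in Supervised Learning

### 3.1 Problem set-up

The model and algorithms are those of Zhang et al. (2022).

**Definition 3.1 (Gaussian model).** Let $\theta\in\mathbb R^p$ be unknown and $\sigma>0$ known. The label $y$ is uniform on $\{-1,1\}$, and $x\mid y\sim\mathcal N(y\theta,\sigma^2I)$.

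**Algorithms.** A vector $w\ne0$ defines a classifier $\mathcal C_w$ that gives label $k$ the probability $s(k\,w^\top x/\sigma^2)$, and so predicts $\operatorname{sgn}(w^\top x)$. Fisher's rule $\hat{\mathcal C}$ and its Mixup version $\hat{\mathcal C}^{mix}$ use, respectively,
$$\hat\theta=\frac1n\sum_{i=1}^n y_ix_i,\qquad \hat\theta^{mix}=\mathbb E_\lambda\,\frac1{n^2}\sum_{i,j=1}^n\tilde y_{ij}\tilde x_{ij}.$$

### 3.2 When Mixup lowers the calibration error

We state the main theorem with explicit quantifiers.

**Theorem 3.1.** *Fix any $\sigma,C>0$ and $0<c_1<c_2$. Fix $\alpha,\beta>0$ with*
$$t_{\alpha,\beta}\le\frac{\sigma^2c_1}{C^2+\sigma^2c_1},\tag{1}$$
*for example $\alpha=\beta=\sigma^2c_1/C^2$. Then, as $n\to\infty$,*
$$\mathbb P\big(\mathrm{ECE}(\hat{\mathcal C}^{mix})<\mathrm{ECE}(\hat{\mathcal C})\big)\to1,$$
*uniformly over $p/n\in[c_1,c_2]$ and $\|\theta\|\le C$.*

The example satisfies (1) because $t_{\alpha,\alpha}=\alpha/(2\alpha+1)\le\alpha/(\alpha+1)$. If $\sigma^2c_1\ge C^2$, then every choice of $\alpha,\beta$ satisfies it.

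Theorem 3.1 of Zhang et al. (2022) asserts this conclusion for some interval $(c_1,c_2)$ and some $\alpha,\beta$. Their appendix restates it for $p/n\to c>0$. The statement above contains both versions.

Our proof also computes the two errors. Define
$$H(m,r)=\mathbb E\,\big|\,s(r|m+G|)-s(m|m+G|)\,\big| .$$
Dividing the inputs by $\sigma$ leaves all confidence scores unchanged, so it suffices to give the limits for $\sigma=1$.

**Theorem 3.2.** *Let $\sigma=1$ and fix $\alpha,\beta>0$. Suppose $p/n\to c$ and $\|\theta\|\to a$, with $R=\sqrt{a^2+c}\in(0,\infty)$. Then*
$$\mathrm{ECE}(\hat{\mathcal C})\to H\Big(\frac{a^2}{R},\,R\Big),\qquad \mathrm{ECE}(\hat{\mathcal C}^{mix})\to H\Big(\frac{a^2}{R},\,(1-t_{\alpha,\beta})R\Big).$$
*If $c=0$, the first limit is zero and the second is positive.*

The last sentence recovers the low-dimensional result of Zhang et al. (2022, Theorem 3.2) for a nonvanishing signal. Since $H$ is continuous, fixed Mixup parameters also hurt when $a>0$ and $c>0$ is small enough. Some restriction on $\alpha,\beta$ is therefore necessary in Theorem 3.1.

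**Intuition behind the proof.** Take $\sigma=1$, and call $y\,w^\top x/\|w\|$ the margin of an example. The classifier $\mathcal C_w$ is calibrated exactly when $\|w\|$ equals the mean *test* margin. For Fisher's rule, $\|\hat\theta\|$ equals the mean *training* margin. The training margin tends to $R$ while the test margin tends to $R-c/R$, so the rule is overconfident when $c>0$. In the limit, Mixup multiplies the norm by $1-t_{\alpha,\beta}$ and leaves the test margin alone. Condition (1) keeps the norm from dropping below that margin.

## 4 Extension to Maximum Calibration Error

The MCE depends on the same two scalars, so the same comparison applies.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, fix also $C_0\in(0,C]$. Then*
$$\mathbb P\big(\mathrm{MCE}(\hat{\mathcal C}^{mix})<\mathrm{MCE}(\hat{\mathcal C})\big)\to1,$$
*uniformly over $p/n\in[c_1,c_2]$ and $C_0\le\|\theta\|\le C$.*

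This corresponds to Theorem 5.1 of Zhang et al. (2022), with a lower bound on the signal added. For MCE the zero signal must be excluded. At $\theta=0$ the accuracy is $1/2$ at every confidence level, so both classifiers have MCE equal to $1/2$.

## 5 Conclusion and Discussion

For Fisher's rule, Mixup smooths the labels. In the limit this shortens the weight vector without changing its test margin, which is enough to prove the calibration theorem. We have not revisited the other results of Zhang et al. (2022), on monotonicity in $p/n$, domain shift, generative models and semi-supervised learning. The last of these would need a further idea, because pseudo-labels depend on the input noise and conditioning on them does not leave a Gaussian estimator.

## References

Bai, Y., Mei, S., Wang, H., and Xiong, C. Don't just blame over-parametrization for over-confidence: Theoretical analysis of calibration in binary classification. *ICML*, 2021.

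Carratino, L., Cissé, M., Jenatton, R., and Vert, J.-P. On Mixup regularization. *JMLR*, 2022. arXiv:2006.06049.

Clarté, L., Loureiro, B., Krzakala, F., and Zdeborová, L. Theoretical characterization of uncertainty in high-dimensional linear classification. arXiv:2202.03295, 2022.

Copas, J. B. Regression, prediction and shrinkage. *Journal of the Royal Statistical Society, Series B*, 45, 1983.

Guo, C., Pleiss, G., Sun, Y., and Weinberger, K. Q. On calibration of modern neural networks. *ICML*, 2017.

Hanselle, J., Margraf, V., Damke, C., and Hüllermeier, E. Unification and optimization of robust supervised learning. arXiv:2605.28165, 2026.

Li, Y. and Sur, P. Optimal and provable calibration in high-dimensional binary classification: Angular calibration and Platt scaling. arXiv:2502.15131, 2025.

Naeini, M. P., Cooper, G., and Hauskrecht, M. Obtaining well calibrated probabilities using Bayesian binning. *AAAI*, 2015.

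Thulasidasan, S., Chennupati, G., Bilmes, J., Bhattacharya, T., and Michalak, S. On Mixup training: Improved calibration and predictive uncertainty for deep neural networks. *NeurIPS*, 2019.

Zhang, H., Cissé, M., Dauphin, Y. N., and Lopez-Paz, D. mixup: Beyond empirical risk minimization. *ICLR*, 2018.

Zhang, L., Deng, Z., Kawaguchi, K., and Zou, J. When and how Mixup improves calibration. *ICML*, PMLR 162:26135–26160, 2022. arXiv:2102.06289.

# Appendix

## A Technical Details

### A.1 Proof of Theorem 3.1

**Theorem A.1 (Restatement of Theorem 3.1).** *If the constants $\alpha,\beta>0$ satisfy (1), then $\mathrm{ECE}(\hat{\mathcal C}^{mix})<\mathrm{ECE}(\hat{\mathcal C})$ with probability tending to one, uniformly over $p/n\in[c_1,c_2]$ and $\|\theta\|\le C$.*

*Proof.* After dividing the inputs, $\theta$ and $C$ by $\sigma$, we may assume $\sigma=1$.

**Step 1: ECE depends on two scalars.** For fixed $w\ne0$, put $r=\|w\|$ and $m=w^\top\theta/r$. The test margin $Z=y\,w^\top x/r$ has law $\mathcal N(m,1)$. Almost surely, $\mathcal C_w$ is correct exactly when $Z>0$. Its confidence is $s(r|Z|)$, an injective function of $|Z|$. The densities of $Z$ at $z$ and $-z$ have ratio $e^{2mz}$, so $\mathbb P(Z>0\mid |Z|)=s(m|Z|)$. Hence
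$$\mathrm{ECE}(\mathcal C_w)=H(m,r).\tag{2}$$
The function $H$ is continuous on $\mathbb R^2$ by bounded convergence.

**Step 2: Mixup is label smoothing.** For $t\in[0,1)$, let
$$w_t=\frac1n\sum_{i=1}^n\ell_i x_i,\qquad \ell_i=(1-t)y_i+t\bar y .$$
Then $\hat\theta=w_0$. Also $\hat\theta^{mix}=w_t$ for $t=t_{\alpha,\beta}$, because
$$\frac1{n^2}\sum_{i,j}\tilde y_{ij}\tilde x_{ij}=\big(1-2\lambda(1-\lambda)\big)\hat\theta+2\lambda(1-\lambda)\,\bar y\,\bar x .$$
Given the labels, the $x_i$ are independent with laws $\mathcal N(y_i\theta,I)$. Therefore, exactly,
$$w_t=\kappa\theta+\tau\xi,\qquad \xi\sim\mathcal N(0,I/n),$$
where $\tau>0$ and
$$\kappa=\frac1n\sum_i\ell_iy_i=1-t+t\bar y^2,\qquad \tau^2=\frac1n\sum_i\ell_i^2=(1-t)^2+t(2-t)\bar y^2 .$$
In particular $w_t\neq0$ almost surely.

Suppose that $p/n\to c$ and $\|\theta\|\to a$, with $R=\sqrt{a^2+c}\in(0,\infty)$. The variables $\bar y$, $\xi^\top\theta$ and $\|\xi\|^2-p/n$ are centered, with variances $1/n$, $\|\theta\|^2/n$ and $2p/n^2$. So all three tend to zero. It follows that $\kappa,\tau\to1-t$ and
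$$\|w_t\|\to(1-t)R,\qquad \frac{w_t^\top\theta}{\|w_t\|}\to\mu:=\frac{a^2}{R}.\tag{3}$$
By (2) and continuity,
$$\mathrm{ECE}(\mathcal C_{w_t})\to H\big(\mu,(1-t)R\big).\tag{4}$$

**Step 3: Compare the limits.** If the theorem were false, the failure probability would stay bounded away from zero along some admissible sequence $(n,p,\theta)$ with $n\to\infty$. Pass to a subsequence on which $p/n\to c\in[c_1,c_2]$ and $\|\theta\|\to a\in[0,C]$. For $t=t_{\alpha,\beta}>0$, condition (1) gives $1-t\ge C^2/(C^2+c_1)\ge a^2/R^2$. Thus
$$\mu\le(1-t)R<R .$$
Since $s$ is strictly increasing, for every $z>0$,
$$0\le s\big((1-t)Rz\big)-s(\mu z)<s(Rz)-s(\mu z).$$
Setting $z=|\mu+G|$ and taking expectations gives $H(\mu,(1-t)R)<H(\mu,R)$. By (4), these two constants are the limits of $\mathrm{ECE}(\hat{\mathcal C}^{mix})$ and $\mathrm{ECE}(\hat{\mathcal C})$. So the failure probability tends to zero along the subsequence, a contradiction. ∎

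### A.2 Proof of Theorem 3.2

**Theorem A.2 (Restatement of Theorem 3.2).** *Let $\sigma=1$, $p/n\to c$, $\|\theta\|\to a$ and $R=\sqrt{a^2+c}\in(0,\infty)$. The ECE tends to $H(a^2/R,R)$ without Mixup and to $H(a^2/R,(1-t_{\alpha,\beta})R)$ with it. If $c=0$, the first limit is zero and the second is positive.*

*Proof.* The limits are (4) at $t=0$ and $t=t_{\alpha,\beta}$. If $c=0$, then $\mu=R=a>0$. Since $s$ is injective, $H(a,r)=0$ exactly when $r=a$. ∎

### A.3 Proof of Theorem 4.1

**Theorem A.3 (Restatement of Theorem 4.1).** *If the constants $\alpha,\beta>0$ satisfy (1) and $C_0>0$, then $\mathrm{MCE}(\hat{\mathcal C}^{mix})<\mathrm{MCE}(\hat{\mathcal C})$ with probability tending to one, uniformly over $p/n\in[c_1,c_2]$ and $C_0\le\|\theta\|\le C$.*

*Proof.* Again take $\sigma=1$. Step 1 gives
$$\mathrm{MCE}(\mathcal C_w)=M(m,r):=\sup_{z\ge0}|s(rz)-s(mz)| .$$
As $z\to\infty$, the difference tends to zero uniformly for $(m,r)$ in compact subsets of $(0,\infty)^2$. On $(0,\infty)^2$ the supremum is therefore attained and $M$ is continuous.

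Argue along a subsequence as in Step 3. Now $a\ge C_0$, so $0<\mu\le R'<R$, where $R'=(1-t_{\alpha,\beta})R$. By (3), the MCE tends to $M(\mu,R')$ with Mixup and to $M(\mu,R)$ without it. Choose $z>0$ attaining $M(\mu,R')$; any $z>0$ will do if $R'=\mu$. Then
$$M(\mu,R')=s(R'z)-s(\mu z)<s(Rz)-s(\mu z)\le M(\mu,R),$$
and we conclude as in Step 3. ∎
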